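\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Hk}{\mathcal H_k}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Benign Overfitting with Quantum Kernels: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel regressor predicts by taking a weighted sum of the training labels. For a Local-Global quantum kernel $k+\rho k^q$, Tomasi, Anthoine and Kadri proved that the ridgeless regressor can fit noisy labels exactly and still be consistent. Their argument approximates it by ridge regression and then invokes a risk bound for the latter. We give a short, self-contained proof that works with the weights instead. Expanding one square shows that the bias and the variance are both controlled by two explicit weight vectors, one for $k$ alone and one for $k^q$ alone. The only probabilistic tool is Markov's inequality. We recover the theorem in full, including its quantitative bound for periodic kernels. Under the same hypotheses, the excess risk is in fact of order $1/n$ in probability.
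\end{abstract}

\section{Introduction}

Quantum kernel methods measure the similarity of two inputs by the overlap of the quantum states that encode them \citep{havlicek,schuld}. On many qubits these overlaps are often tiny, so that the Gram matrix is almost the identity and the learned model does little more than memorize \citep{thanasilp}.

Memorization need not prevent learning, a phenomenon known as benign overfitting \citep{bartlett}. \citet{haas} obtained it in fixed dimension by adding a narrow spike to a smooth kernel. \citet{tomasi} brought this idea to quantum learning with their \emph{Local-Global} kernels. For a separable encoding these take the form $k+\rho k^q$, where $k$ is a fidelity kernel on a few qubits. Their main result states that ridgeless regression with such a kernel is consistent if $q$ grows fast enough with the sample size. Their Theorem~D.1 treats periodic kernels and gives an explicit risk bound, and their Theorem~3.2 specializes it to the cosine kernel.

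\paragraph{Contributions.}
We prove both theorems by a direct argument that uses no earlier result on kernel regression.
\begin{itemize}
\item We bound the bias and the weights of the Local-Global predictor together, by a two-line computation (Lemma~\ref{lem:key}).
\item We deduce a finite-sample risk bound for every fidelity kernel, in which the exponent $q$ enters through a single expectation (Proposition~\ref{prop:risk}).
\item We estimate this expectation by H\"older's inequality and obtain the theorems of \citet{tomasi}, with a smaller error bound (Theorems~\ref{thm:cos} and~\ref{thm:main}).
\end{itemize}

\section{Background}\label{sec:background}

This section fixes the model, which is that of \citet{tomasi}, and describes the earlier ideas on which we draw.

\subsection{Benign Overfitting in Kernel Regression}

Let $\mu$ be a probability measure on a bounded set $\X\subset\R^d$, with density $g\in L^p(\R^d)$ for some $1<p\le\infty$. Let $p'$ be the conjugate exponent and put $\beta=d/p'$. The training pairs $(x_i,y_i)_{i\le n}$ are i.i.d., with
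\[
x_i\sim\mu,\qquad y_i=f^*(x_i)+\varepsilon_i,\qquad
\E[\varepsilon_i\mid x_i]=0,\qquad \E[\varepsilon_i^2\mid x_i]\le\sigma^2 .
\]
The target $f^*$ belongs to the reproducing kernel Hilbert space $\Hk$ of a kernel $k$ with values in $[0,1]$. For real $\rho,q>0$, let $K_{\rho,q}$ be the Gram matrix of $k_{\rho,q}=k+\rho k^q$, and let $Y=(y_i)_{i\le n}$. The ridgeless estimator and its excess risk are
\[
\hat f(x)=\bigl(k_{\rho,q}(x,x_i)\bigr)_{i\le n}^\top K_{\rho,q}^{+}Y,
\qquad
R_n=\E_x\bigl[(\hat f(x)-f^*(x))^2\bigr],
\]
where $+$ denotes the pseudoinverse and $x\sim\mu$ is independent of the data. Overfitting is \emph{benign} if $\hat f$ interpolates the data with probability tending to one and $R_n\to0$ in probability.

\paragraph{From spiky-smooth decompositions to prediction weights.}
One way to analyze an interpolant is to show that it is close to a ridge estimator \citep{haas,tomasi}. Another is to split the kernel into its leading eigenfunctions and a tail whose Gram matrix is well conditioned \citep{mcrae,tsigler,barzilai}. We borrow a third idea from scattered data approximation. There, the weights of a kernel interpolant are characterized variationally and compared with weights that reproduce polynomials \citep{wu}. A similar description of the ridge weights is given by \citet[Section~3.5]{kanagawa}.

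\subsection{Quantum Kernels}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a positive definite matrix $H$, we set $\langle a,b\rangle_H=a^\top Hb$ and $\|a\|_H^2=a^\top Ha$. In asymptotic statements, the kernel $k$ and the data distribution are fixed.

\paragraph{Quantum encoding.}
Throughout, $k(x,z)=|\langle\psi(x)|\psi(z)\rangle|^2$ is the \emph{fidelity kernel} of a measurable map $\psi$ from $\X$ to the unit vectors of $\mathbb C^{2^s}$, the state space of $s$ qubits. Let $\phi(x)\in\R^{4^s}$ list the coordinates of $|\psi(x)\rangle\langle\psi(x)|$ in an orthonormal basis of the Hermitian matrices. Then
\[
k(x,z)=\phi(x)^\top\phi(z),\qquad k(x,x)=1,\qquad
f^*=\theta^\top\phi\quad\text{for some $\theta$ with }\|\theta\|=\|f^*\|_{\Hk}.
\]
We also use whitened features. Write $\E_x[\phi(x)\phi(x)^\top]=AA^\top$, where $A$ has $D\le4^s$ linearly independent columns, and put $e(x)=A^+\phi(x)$. If $A^\top a=0$ then $\E_x(a^\top\phi(x))^2=0$, so $\phi(x)$ lies in the range of $A$ almost surely. Since $\phi$ is bounded, we get
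\[
\phi(x)=Ae(x)\ \text{ a.s.},\qquad \E_x[e(x)e(x)^\top]=I_D,\qquad M:=\E_x\|e(x)\|^4<\infty .
\]
We disregard the exceptional null set from now on.

\section{Benign Overfitting through Prediction Weights}

We first compare three weight vectors at a fixed test point $x$, and then average over the data and over $x$.

\subsection{Local, Global and Local-Global Weights}

Let $\Phi$ be the matrix with rows $\phi(x_i)^\top$, and set
\[
\Gamma=\frac1n\sum_{i=1}^n e(x_i)e(x_i)^\top,\qquad
H=\bigl(k(x_i,x_j)^q\bigr)_{i,j\le n},\qquad
h=\bigl(k(x,x_i)^q\bigr)_{i\le n}.
\]
Suppose in this subsection that $\Gamma$ and $H$ are positive definite. Then $K_{\rho,q}=\Phi\Phi^\top+\rho H$ is invertible, so $\hat f$ interpolates the data.

\begin{definition}[Prediction weights]
The local weights $v$, the global weights $u$ and the Local-Global weights $w$ are the vectors of $\R^n$ given by
\[
v_i=\tfrac1n\,e(x_i)^\top\Gamma^{-1}e(x),\qquad
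u=H^{-1}h,\qquad
(\Phi\Phi^\top+\rho H)\,w=\Phi\phi(x)+\rho h .
\]
\end{definition}

Thus $v^\top Y$ is the least-squares prediction with $k$, $u^\top Y$ is the ridgeless prediction with $k^q$, and $w^\top Y=\hat f(x)$. The definition of $\Gamma$ gives $\sum_iv_ie(x_i)=e(x)$, and hence
\begin{equation}\label{eq:v}
\Phi^\top v=\phi(x),\qquad \|v\|^2=\tfrac1n\,e(x)^\top\Gamma^{-1}e(x).
\end{equation}
Put $r=\Phi^\top w-\phi(x)$. Since $Y=\Phi\theta+\varepsilon$, the prediction error is
\begin{equation}\label{eq:error}
\hat f(x)-f^*(x)=\theta^\top r+w^\top\varepsilon .
\end{equation}
The bias is therefore governed by $r$ and the variance by $w$. One inequality bounds both.

\begin{lemma}[Comparison of weights]\label{lem:key}
We have $\dfrac2\rho\|r\|^2+\|w\|_H^2\le\|v\|_H^2+\|u\|_H^2$.
\end{lemma}

\begin{proof}
The equation defining $w$ reads $\Phi r=\rho H(u-w)$, and $r=\Phi^\top(w-v)$ by \eqref{eq:v}. Therefore
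\[
\frac2\rho\|r\|^2=2\langle w-v,\,u-w\rangle_H
=\|v\|_H^2+\|u\|_H^2-\|w\|_H^2-\|u+v-w\|_H^2 .\qedhere
\]
\end{proof}

\subsection{Theoretical Analysis}

All we need to know about the global component is the number
\[
\eta(q)=\E\bigl[k(x,z)^{2q}\bigr],\qquad x,z\sim\mu\ \text{ independent}.
\]

\begin{proposition}[Risk bound for fidelity kernels]\label{prop:risk}
Let $n\ge1$ and $\rho,q,t>0$. With probability at least $1-1/t-25\,(n^2\eta(q)+M/n)$, the estimator $\hat f$ interpolates the data and
\[
R_n\le t\,\bigl(2\sigma^2+\rho\|f^*\|_{\Hk}^2\bigr)\,\frac{D+n^2\eta(q)}{n}.
\]
\end{proposition}

\begin{proof}
The matrix $H$ has unit diagonal, and $\Gamma$ is an average of i.i.d.\ matrices with mean $I_D$. Hence
\[
\E\|H-I_n\|_F^2=n(n-1)\,\eta(q),\qquad \E\|\Gamma-I_D\|_F^2=(M-D)/n .
\]
By Markov's inequality, the event
\[
\Omega=\bigl\{\|H-I_n\|_F^2+\|\Gamma-I_D\|_F^2\le\tfrac1{25}\bigr\}
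\]
fails with probability at most $25\,(n^2\eta(q)+M/n)$. This event depends only on the training inputs. On $\Omega$, the eigenvalues of $H$ and $\Gamma$ lie in $[\frac45,\frac65]$. So $\hat f$ interpolates and, using \eqref{eq:v},
\[
\|w\|^2\le\tfrac54\|w\|_H^2,\qquad
\|v\|_H^2\le\tfrac{3}{2n}\|e(x)\|^2,\qquad
\|u\|_H^2=h^\top H^{-1}h\le\tfrac54\|h\|^2 .
\]
Given the inputs, the $\varepsilon_i$ are independent and centered. On $\Omega$, \eqref{eq:error} and Lemma~\ref{lem:key} thus give
\begin{align*}
\E\bigl[(\hat f(x)-f^*(x))^2\bigm| x,x_1,\dots,x_n\bigr]
&\le\|\theta\|^2\|r\|^2+\sigma^2\|w\|^2\\
&\le\bigl(\tfrac\rho2\|\theta\|^2+\tfrac54\sigma^2\bigr)\bigl(\|v\|_H^2+\|u\|_H^2\bigr)\\
&\le\bigl(\rho\|\theta\|^2+2\sigma^2\bigr)\bigl(\tfrac1n\|e(x)\|^2+\|h\|^2\bigr).
\end{align*}
The last factor has mean $D/n+n\eta(q)$. This bounds $\E[R_n\mathbf 1_\Omega]$, and Markov's inequality applied to $R_n\mathbf 1_\Omega$ completes the proof.
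\end{proof}

For bounded $\rho_n$, benign overfitting therefore follows from the single condition $n^2\eta(q_n)\to0$. We state the outcome first for the cosine kernel
\begin{equation}\label{eq:cos}
k(x,z)=\prod_{j=1}^d\cos^2\Bigl(\frac{c\,(x^{(j)}-z^{(j)})}2\Bigr),\qquad c\ne0,
\end{equation}
which is the fidelity kernel of $\psi(x)=\bigotimes_{j}\bigl(\cos(cx^{(j)}/2),\sin(cx^{(j)}/2)\bigr)^\top$.

\begin{theorem}[Cosine quantum kernel]\label{thm:cos}
Let $k$ be given by \eqref{eq:cos}. Let $(\rho_n)$ and $(q_n)$ be positive real sequences with $q_n/n^{4/\beta}\to\infty$. Then the ridgeless estimator with kernel $k+\rho_nk^{q_n}$ interpolates the data with probability tending to one, and
\[
R_n=O_{\Prob}\Bigl(\frac{1+\rho_n}{n}\Bigr).
\]
In particular, it is consistent in probability whenever $\rho_n=o(n)$.
\end{theorem}

This contains Theorem~3.2 of \citet{tomasi}. Their hypotheses include $\rho_n\to0$ and $q_n\ge Cn^\xi\ln n$, where $C>0$ and $\xi>2(2+\alpha)/\beta$ for some $\alpha>0$, and these imply ours. Interpolation, which their statement assumes, is here part of the conclusion.

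\paragraph{Sketch of proof.}
Near each of its peaks, the function $k(\cdot,z)^q$ lies below a Gaussian bump whose width is of order $q^{-1/2}$. H\"older's inequality turns this into $\eta(q)=O(q^{-\beta/2})$, and Proposition~\ref{prop:risk} applies. Appendix~\ref{app:cos} gives the computation. Appendices~\ref{app:setting} and~\ref{app:main} treat general periodic kernels in the same way.

\paragraph{Comparison with \citet{tomasi}.}
The original proof follows \citet{haas} and splits the error into three parts: the risk of ridge regression, the difference between two inverse Gram matrices, and the contribution of the spikes. The first is bounded by a random-design theorem \citep[Proposition~7.6]{bach}. The other two rely on separation of the training points, the Gershgorin and Weyl inequalities, a perturbation lemma for inverses and a bound on $\|Y\|$. Lemma~\ref{lem:key} and the two second moments above replace all of these steps. The saving has two sources. We never compare two inverses, so we never pay a factor $1/\rho$. We also average over the noise directly in \eqref{eq:error}, which avoids the loss of a factor $n$ through $\|Y\|^2$. From the original proof we keep only the elementary volume estimate \eqref{eq:volume}, which we prove again.

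\paragraph{Comparison with other arguments.}
The closest earlier risk bounds are those of \citet{mcrae}. They also require two matrices to be nearly scalar, they control the residual Gram matrix by a second moment, and their variance bound has the shape $D/n+n\eta$. These features of Proposition~\ref{prop:risk} are not new. Their analysis, however, splits the kernel along orthogonal eigenspaces and proves separate approximation theorems for the bias and the variance. Lemma~\ref{lem:key} treats both in one step. It needs no orthogonality between $k$ and $k^q$, and $k^q$ need not be a positive definite kernel, which matters for non-integer $q$.

The algebra in the lemma is classical. The vector $w$ minimizes $a\mapsto\|\Phi^\top a-\phi(x)\|^2+\rho\|a-u\|_H^2$, and $v$ plays the part of the reproducing weights of \citet{wu}. Testing the optimality condition against $w-v$ is the usual proof that proximal maps are firmly nonexpansive \citep{rockafellar}. Our contribution is the observation that this computation suffices for the theorem.

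\section{Conclusion}

In the norm defined by the global Gram matrix, the squared length of the Local-Global weights is at most the sum of the squared lengths of the local and global weights. The same sum controls the bias. The local weights are small because least squares averages over many samples, and the global weights are small because a test point rarely meets a spike. This proves benign overfitting for the kernels of \citet{tomasi}, at the parametric rate. We have not tried to find the weakest possible condition on $q_n$.

\begin{thebibliography}{13}

\bibitem[Bach(2024)]{bach}
F.~Bach. \emph{Learning Theory from First Principles}. MIT Press, 2024.

\bibitem[Bartlett et~al.(2020)]{bartlett}
P.~L. Bartlett, P.~M. Long, G.~Lugosi, and A.~Tsigler. Benign overfitting in linear regression. \emph{Proceedings of the National Academy of Sciences}, 117(48), 2020.

\bibitem[Barzilai and Shamir(2024)]{barzilai}
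D.~Barzilai and O.~Shamir. Generalization in kernel regression under realistic assumptions. In \emph{ICML}, 2024. arXiv:2312.15995.

\bibitem[Haas et~al.(2023)]{haas}
M.~Haas, D.~Holzm\"uller, U.~von Luxburg, and I.~Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. In \emph{NeurIPS}, 2023. arXiv:2305.14077.

\bibitem[Havl\'i\v{c}ek et~al.(2019)]{havlicek}
V.~Havl\'i\v{c}ek et~al. Supervised learning with quantum-enhanced feature spaces. \emph{Nature}, 567, 2019.

\bibitem[Kanagawa et~al.(2018)]{kanagawa}
M.~Kanagawa, P.~Hennig, D.~Sejdinovic, and B.~K. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.

\bibitem[McRae et~al.(2022)]{mcrae}
A.~D. McRae, S.~Karnik, M.~A. Davenport, and V.~Muthukumar. Harmless interpolation in regression and classification with structured features. In \emph{AISTATS}, 2022. arXiv:2111.05198.

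\bibitem[Rockafellar(1976)]{rockafellar}
R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM Journal on Control and Optimization}, 14(5), 1976.

\bibitem[Schuld and Killoran(2019)]{schuld}
M.~Schuld and N.~Killoran. Quantum machine learning in feature Hilbert spaces. \emph{Physical Review Letters}, 122:040504, 2019.

\bibitem[Thanasilp et~al.(2024)]{thanasilp}
S.~Thanasilp, S.~Wang, M.~Cerezo, and Z.~Holmes. Exponential concentration in quantum kernel methods. \emph{Nature Communications}, 15, 2024.

\bibitem[Tomasi et~al.(2026)]{tomasi}
J.~Tomasi, S.~Anthoine, and H.~Kadri. Benign overfitting with quantum kernels. In \emph{UAI}, 2026. arXiv:2503.17020, first posted in March 2025. Statement numbers refer to the UAI version.

\bibitem[Tsigler and Bartlett(2023)]{tsigler}
A.~Tsigler and P.~L. Bartlett. Benign overfitting in ridge regression. \emph{Journal of Machine Learning Research}, 24, 2023.

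\bibitem[Wu and Schaback(1993)]{wu}
Z.~Wu and R.~Schaback. Local error estimates for radial basis function interpolation of scattered data. \emph{IMA Journal of Numerical Analysis}, 13(1), 1993.

\end{thebibliography}

\appendix

\section{Setting and Notation for Periodic Kernels}\label{app:setting}

We keep the model of Section~\ref{sec:background}. The periodicity hypothesis of \citet{tomasi} asks that, for some lattice $\Lambda=\tau_1\mathbb Z\times\dots\times\tau_d\mathbb Z$ with all $\tau_j>0$,
\begin{equation}\tag{H1}\label{eq:H1}
k(x,z)=1\iff x-z\in\Lambda .
\end{equation}
Their theorem is phrased in terms of the spike set $Z=\{(x,z)\in\X^2:k(x,z)=1\}$ and the quantities
\begin{gather*}
S(\delta)=\bigl\{(x,z)\in\X^2:\operatorname{dist}((x,z),Z)\le\delta\bigr\},\qquad
m(\delta)=\sup_{\X^2\setminus S(\delta)}k,\\
\Delta_n=\min_{i<j}\operatorname{dist}((x_i,x_j),Z).
\end{gather*}
Their condition $q_n\ge c_\alpha\log n/(-\log m(\delta_n))$ is written below in the equivalent form $m(\delta_n)^{q_n}\le n^{-c_\alpha}$.

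\section{Proof of the Main Theorem}\label{app:main}

Part (ii) of the next statement is Theorem~D.1 of \citet{tomasi}, where $C_y$ and $C_\mu$ take particular values. Part (i) is the stronger bound from which we deduce it.

\begin{theorem}[Periodic quantum kernels]\label{thm:main}
Let $k$ be a fidelity kernel on $s$ qubits that satisfies \eqref{eq:H1}. Fix $\alpha>0$, $0<\alpha_0<1$ and $c_\alpha>(6+\alpha)/2$. Suppose that the positive sequences $(\delta_n)$, $(\rho_n)$ and $(q_n)$ obey
\[
\delta_n=o\bigl(n^{-(2+\alpha)/\beta}\bigr),\qquad
n^{\alpha_0}\rho_n\to0,\qquad n\rho_n\to\infty,\qquad
b_n:=m(\delta_n)^{q_n}\le n^{-c_\alpha}.
\]
Then the ridgeless estimator with kernel $k+\rho_nk^{q_n}$ has the following properties.
\begin{enumerate}
\item[(i)] With probability at least $1-(1+o(1))\,n^{-\alpha_0}-o(n^{-\alpha})$, it interpolates the data and
\[
R_n\le\bigl(2\sigma^2+\rho_n\|f^*\|_{\Hk}^2\bigr)\,D\,n^{\alpha_0-1}.
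\]
Moreover, $R_n=O_{\Prob}(1/n)$, so the estimator is consistent in probability.
\item[(ii)] We have $P_n:=\Prob(\Delta_n<\delta_n)\to0$. With probability at least
\[
(1-O(n^{-\alpha_0}))\,(1-O(n^{-\alpha}))\,(1-P_n),
\]
we have $R_n\le B_{0,n}+B_{1,n}+B_{2,n}$, where, for any constants $C_y,C_\mu\ge0$,
\begin{gather*}
B_{0,n}=2\sigma^24^sn^{\alpha_0-1}\Bigl(1+\frac1{n\rho_n}\Bigr)
+2\|f^*\|_{\Hk}^2\,\rho_nn^{\alpha_0}\Bigl(1+\frac1{n\rho_n}\Bigr)^2,\\
B_{1,n}=\frac{4C_y\,n^{4+\alpha}b_n^2}{\rho_n^2(1-nb_n)^2},\qquad
B_{2,n}=\frac{4C_y\,n^{2+\alpha}(C_\mu\delta_n^\beta+b_n^2)}{(1-nb_n)^2}.
\end{gather*}
Each of these three terms tends to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Bounding $\eta(q_n)$.}
Since $\X$ is bounded, the set $\Lambda_0=\Lambda\cap(\X-\X)$ is finite. The map $(x,z)\mapsto x-z$ is $\sqrt2$-Lipschitz and sends $Z$ into $\Lambda_0$. So, for each $z$, the set $\{x:(x,z)\in S(\delta)\}$ is covered by $|\Lambda_0|$ balls of radius $\sqrt2\,\delta$. H\"older's inequality gives $\mu(B)\le\|g\|_{L^p}\operatorname{vol}(B)^{1/p'}$ for every ball $B$. Integrating over $z$, we recover the estimate of \citet[Lemma~C.4]{tomasi},
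\begin{equation}\label{eq:volume}
(\mu\times\mu)(S(\delta_n))=O(\delta_n^\beta)=o(n^{-2-\alpha}).
\end{equation}
We have $k^{2q_n}\le1$ on $S(\delta_n)$ and $k^{2q_n}\le b_n^2=o(n^{-6-\alpha})$ elsewhere. Hence $n^2\eta(q_n)=o(n^{-\alpha})$.

\medskip\noindent\textbf{Proof of (i).}
Apply Proposition~\ref{prop:risk} with $t=n^{\alpha_0}D/(D+n^2\eta(q_n))$. This gives the stated bound, with failure probability at most
\[
(1+o(1))\,n^{-\alpha_0}+o(n^{-\alpha})+25M/n .
\]
The last term is $o(n^{-\alpha_0})$. Taking instead $t$ to be anarbitrarily large constant gives $R_n=O_{\Prob}(1/n)$.

\medskip\noindent\textbf{Proof of (ii).}
For $n\ge4^s\ge D$, the bound in (i) is at most $B_{0,n}$, while $B_{1,n}$ and $B_{2,n}$ are nonnegative. The probability has the required form because $1-a-b\ge(1-2a)(1-2b)(1-P_n)$ for $a,b\in[0,\frac12]$. A union bound and \eqref{eq:volume} give $P_n=o(n^{-\alpha})$. Finally, $B_{0,n}\to0$ by the conditions on $\rho_n$ and $\alpha_0$. Since $nb_n\to0$, $b_n^2=o(n^{-6-\alpha})$ and $\delta_n^\beta=o(n^{-2-\alpha})$, we also have $B_{1,n}=o((n\rho_n)^{-2})\to0$ and $B_{2,n}\to0$.
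\end{proof}

\section{Instantiation for the Cosine Kernel}\label{app:cos}

\begin{proof}[Proof of Theorem~\ref{thm:cos}]
Choose $L$ with $\X\subset[-L,L]^d$. Integrating $\tan y\ge y$ on $[0,\pi/2)$ shows that $\cos y\le\exp(-y^2/2)$ for $|y|\le\pi/2$. The interval $[-L,L]$ is covered by $N=\lceil|c|L/\pi\rceil$ periods of length $2\pi/|c|$. Thus, for all $a>0$ and $\zeta\in\R$,
\[
\int_{-L}^{L}\Bigl|\cos\frac{c\,(y-\zeta)}2\Bigr|^a\,dy
\le\frac{2N}{|c|}\int_{\R}\exp(-ay^2/2)\,dy
=\frac{2N}{|c|}\sqrt{\frac{2\pi}a}.
\]
Use this in each coordinate with $a=4qp'$. By H\"older's inequality,
\[
\eta(q)\le\|g\|_{L^p}\,\sup_{z\in\X}\Bigl(\int_{[-L,L]^d}k(x,z)^{2qp'}\,dx\Bigr)^{1/p'}=O\bigl(q^{-\beta/2}\bigr).
\]
Hence $q_n/n^{4/\beta}\to\infty$ implies $n^2\eta(q_n)\to0$. Proposition~\ref{prop:risk}, with $t$ an arbitrarily large constant, now gives both the interpolation property and the rate.
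\end{proof}

\end{document}
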